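# A Percolation Threshold for Divide-and-Conquer Graph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer graph matching needs a joint clustering of two graphs that has small clusters and never separates a vertex from its match. We determine how small the clusters can be when there are no blocks to find. We consider two random dot product graphs on the same $n$ latent positions, drawn from a continuous density on a convex body in fixed dimension $d\ge3$, with inner products bounded away from $0$ and $1$. The degree scale is $\gamma n^{2/d}\log n$, and there are between $d$ and $o(n)$ seeds. If the guarantee must hold for every nonnegative edge correlation, the optimal size of the largest cluster is $\Theta(\log n)$ for $\gamma>\gamma_0$, is $n^{d(1-\gamma/\gamma_0)+o(1)}$ for $(1-1/d)\gamma_0\le\gamma\le\gamma_0$, and is $\Theta(n)$ for smaller $\gamma$. The constant $\gamma_0$ is given by the Fisher information of the model and the critical intensity of continuum percolation. The upper bounds are attained by a spectral algorithm that knows the sparsity factor and uses $d$ seeds. The lower bounds hold for all algorithms when the graphs are conditionally independent. In that case, for $d=2$, a cluster of linear size is unavoidable at every edge density.

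## 1 Introduction

Graph matching asks for the hidden correspondence between the vertices of two related graphs. In the seeded version, a few corresponding pairs are given in advance [2]. Because standard bijective matchers take cubic time, Lyzinski et al. [1] proposed to cluster the two graphs jointly and then match within clusters. Their LSGM algorithm embeds both graphs spectrally, aligns the embeddings on the seeds, and runs $k$-means. They prove that optimal $k$-means recovers the blocks of a stochastic block model with $O(n^{1/3-\epsilon})$ separated blocks of size $\Omega(n^{2/3+\epsilon})$, under eigengap and seed conditions. Their clustering theorem assumes nothing about the correlation between the graphs.

They also observe that recovering blocks is more than the method needs [1, Remark 3.1.2]. The clusters need only be small and *consistent*, meaning that each vertex shares a cluster with its match. If a large cluster cannot be broken up, the cubic cost returns [1, Section 3.3]. This raises the question of how small consistent clusters can be when the graphs have no blocks.

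We answer it for random dot product graphs whose latent positions $X_i$ have a continuous density $f$ on a convex body in $\mathbb R^d$, with inner products bounded away from $0$ and $1$. Edge probabilities are $\theta X_i^TX_j$, and there are between $d$ and $o(n)$ seeds. In the spirit of [1], we ask for a guarantee that holds whatever the (nonnegative) edge correlation is. For fixed $d\ge3$ and $n\theta=\gamma n^{2/d}\log n$, there are three phases.

| Density | Optimal size of the largest cluster |
|---|---|
| $\gamma>\gamma_0$ | $\Theta(\log n)$ |
| $(1-1/d)\gamma_0\le\gamma\le\gamma_0$ | $n^{d(1-\gamma/\gamma_0)+o(1)}$ |
| $\gamma<(1-1/d)\gamma_0$ | $\Theta(n)$ |

Here
$$\gamma_0=2\left(\frac1{\lambda_c}\max_x\frac{f(x)}{\sqrt{\det\mathcal I(x)}}\right)^{2/d},$$
where $\mathcal I$ is the Fisher information of a latent position and $\lambda_c$ is the critical intensity of continuum percolation. Above $\gamma_0$, the divide step needs no blocks, and its clusters are logarithmic. Below $(1-1/d)\gamma_0$, on conditionally independent graphs, no consistent divide step reduces the order of the cubic cost.

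Percolation enters as follows. In suitable units, exchanging the partners of two vertices at latent distance $r$ typically costs a factor $n^{-r^2}$ in likelihood. Join all pairs within distance $r$. If this graph percolates, clusters of size $n^\mu$ must cut about $n^{1-\mu/d}$ of its edges, and some cut edge is likely to cause an error when $r^2<1-\mu/d$. If it does not percolate, cluster boundaries can be steered through the gaps. The few vertices that jump a gap are detected because they leave unequal numbers of vertices from the two graphs on each side.

The closest earlier results concern geometric planted matchings. For Gaussian points observed with noise variance $\sigma^2$, Kunisky and Niles-Weed [3] obtain exact matching when $\sigma^2\ll n^{-4/d}$ and almost exact matching when $\sigma^2\ll n^{-2/d}$. Wang, Wu, Xu and Yolou [4] attain these thresholds from Gram matrices and prove them optimal. Schwengber and Oliveira [5] derive lower bounds from matchings in random geometric graphs. Recent work treats high dimensions [6] and the matching of random geometric graphs [7].

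In our model $\sigma^2$ is of order $1/(n\theta)$. Almost exact matching does not give a consistent clustering, while the exact matching scale $n^{4/d}$ is polynomially larger than ours. To our knowledge, the threshold for consistent clustering has not been determined before. Our algorithm borrows the one-step estimator of Xie and Xu [8], the link between single linkage and percolation [9, 10], and the shifted grid of Hochbaum and Maass [11].

**Note:** We write $L=\log n$ and $h=n^{-1/d}$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality, and $\|\cdot\|$ is the spectral norm. The positive constants $c,C$ do not depend on $n$ and may change between uses. "Whp" means with probability tending to one.

## 2 Background

Let $G_1,G_2$ be simple graphs on $[n]$ with adjacency matrices $A,B$. Vertex $i$ of $G_1$ corresponds to vertex $\pi(i)$ of $G_2$, and we call these the two *copies* of $i$. The seeds are $[s]$, and $\pi$ is known to fix them.

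A *division* is a partition of the $2n$ vertices into clusters. It is *consistent* if the two copies of every $i$ lie in the same cluster. Its *width* is the largest number of vertices of $G_1$ in a cluster.

The *Gilbert graph* of intensity $\lambda$ joins the points of a homogeneous Poisson process in $\mathbb R^d$ that are within distance $1$. For $d\ge2$ there is a critical intensity $\lambda_c\in(0,\infty)$ for the existence of an infinite component. We use three known facts.

**(F1)** [12, Section 10.1] If $\lambda<\lambda_c$, then for large $k$ the component of a point added at the origin has at least $k$ vertices with probability at most $e^{-ck}$.

**(F2)** [13, Theorem 1] If $\lambda>\lambda_c$, there is $\vartheta>0$ with the following property. Fix $\epsilon\in(0,1/2)$ and consider the Gilbert graph in a cube of large side $\ell$. With probability at least $1-e^{-c\ell^{d-1}}$, exactly one component has more than $\epsilon\vartheta\ell^d$ vertices, and it has at least $(1-\epsilon)\vartheta\ell^d$.

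**(F3)** [14] A subset $S$ of the grid $[q]^d$ with $|S|\le q^d/2$ has at least $c_d|S|^{1-1/d}$ boundary edges.

## 3 A consistent divide step

**Algorithm 1.** The input is $A$, $B$, the seeds $1,\dots,d$, the sparsity factor $\theta$, and parameters $\gamma,r>0$ and $\mu\in[0,1)$, where $n\theta\ge\Delta:=\gamma n^{2/d}L$. The output is a division, obtained by Steps 1–6 below. If some quantity is undefined, the algorithm returns a single cluster.

### 3.1 Embedding and aligning the graphs

**Step 1 (embed).** Keep each edge of each graph independently with probability $\Delta/(n\theta)$, and reset $\theta=\Delta/n$. Then mark each vertex pair of $G_1$ independently with probability $\tau=L^{-1/2}$. Let $A^\circ$ be the adjacency matrix of the marked edges. Let $\hat X_i$ be the rows of $US^{1/2}$, where $(U,S)$ are the top $d$ eigenpairs of $A^\circ/(\tau\theta)$.

**Step 2 (refine).** Let $\mathcal N_i$ be the set of $j\ne i$ for which $\{i,j\}$ is unmarked. Put
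$$\hat g_{ij}=\frac{\hat X_j}{\hat X_i^T\hat X_j},\qquad H_i=\frac1n\sum_{j\in\mathcal N_i}\hat g_{ij}\hat X_j^T,\qquad \tilde X_i=H_i^{-1}\frac1\Delta\sum_{j\in\mathcal N_i}A_{ij}\hat g_{ij}.$$
Mark, embed and refine $G_2$ in the same way, obtaining points $\tilde Y_i$ and their matrices.

**Step 3 (align).** Let $Q$ be an orthogonal matrix minimizing $\sum_{i\le d}|Q\tilde X_i-\tilde Y_i|^2$. Replace $\tilde X_i$ by $Q\tilde X_i$ and $H_i$ by $QH_iQ^T$. Each of the $2n$ vertices $u$ now has a point $z_u$ and a matrix $H_u$. Define
$$\delta(u,v)^2=\frac{\Delta}{4L}(z_u-z_v)^T(H_u+H_v)(z_u-z_v).$$

### 3.2 Forming the clusters

**Step 4 (link).** Link $u$ and $v$ if $\delta(u,v)\le r$. Call the connected components *fragments*.

**Step 5 (balance).** A fragment is *unbalanced* if it has different numbers of vertices from the two graphs. Join two unbalanced fragments if they contain vertices $u,v$ with $\delta(u,v)\le2$. Call the resulting connected unions of fragments *groups*. Each balanced fragment is a group by itself.

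**Step 6 (pack).** If $\mu=0$, return the groups. Otherwise choose one point from each group and draw a uniformly shifted grid of cubes of side $n^{(\mu-1)/d}$. Combine the groups whose chosen points share a cube.

**Remark 3.2.1.** LSGM handles unequal counts by resizing its clusters. Step 5 instead uses them to locate errors. A vertex whose copies fall in different fragments is repaired unless a second such vertex lies nearby. This squares the error probability and gains a factor of two in the threshold.

### 3.3 Computational cost

For fixed $d$, Algorithm 1 takes two partial eigendecompositions and $O(n^2)$ further arithmetic operations. With $O(1)$ seeds and a cubic matcher, a consistent division of width $m$ can then be processed in time $O(m^3)$ in parallel, or $O(nm^2)$ in sequence.

## 4 Consistent division and the random dot product graph

Fix $d\ge2$ and a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior, such that
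$$0<p_-\le x^Ty\le p_+<1\qquad(x,y\in\mathcal X).$$
Let $f$ be a continuous probability density on $\mathcal X$, and let $X_1,\dots,X_n$ be independent samples from $f$. They form the rows of a matrix $X$. For $\theta=\theta_n\in(0,1]$, put $P_{ij}=\theta X_i^TX_j$.

The permutation $\pi$ is independent of $X$ and uniform among those fixing $[s]$, where $d\le s=o(n)$. Write $\bar B_{ij}=B_{\pi(i)\pi(j)}$. Given $X$ and $\pi$, the pairs $(A_{ij},\bar B_{ij})$, $i<j$, are independent. Each has Bernoulli$(P_{ij})$ marginals and correlation $\rho_{ij}\in[0,1]$. This is the model of [1, Section 4] with all $n$ latent positions distinct, and with a sparsity factor added.

Define
$$\mathcal I(x)=\int\frac{yy^T}{x^Ty}f(y)\,dy,\qquad \Lambda=\max_{x\in\mathcal X}\frac{f(x)}{\sqrt{\det\mathcal I(x)}},\qquad\gamma_0=2\Big(\frac\Lambda{\lambda_c}\Big)^{2/d}.$$
The matrix $\mathcal I(x)$ is continuous and positive definite on $\mathcal X$.

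**Theorem 4.1.** *In this model, fix $\gamma>0$.*

*(a) Let $d\ge3$, $0\le\mu<1$, $\gamma>(1-\mu/d)\gamma_0$ and $n\theta\ge\gamma n^{2/d}\log n$. Fix $r$ with $1-\mu/d<r^2<\gamma/\gamma_0$. For any correlations $\rho_{ij}\in[0,1]$, Algorithm 1 whp returns a consistent division of width $O(n^\mu+\log n)$.*

*(b) Let $d\ge2$, all $\rho_{ij}=0$, and $n\theta\le\gamma n^{2/d}\log n$. There is $c>0$ such that every procedure has probability $o(1)$ of returning a consistent division of width at most $c\log n$. If also $\gamma<(1-\mu/d)\gamma_0$ for a fixed $\mu\in(0,1]$, the same holds with $cn^\mu$ in place of $c\log n$. The procedure may be randomized, may know $f$ and $\theta$, and has unlimited time.*

For $d\ge3$, the table in Section 1 follows by varying $\mu$. For $d=2$, the density hypothesis of (b) eventually holds for every $\gamma>0$, so we may take $\mu=1$ even for dense graphs. For $d\ge3$, the clusters of size $n^{2/3}$ suggested in [1, Remark 3.3.1] have threshold $(1-\frac2{3d})\gamma_0$.

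We prove (a) by controlling the embedding errors and then the geometry of the fragments. We prove (b) by combining a switching argument with a bound on cuts of the Gilbert graph. Both proofs use
$$\Delta=\gamma L/h^2,\qquad\kappa=\gamma/\gamma_0,\qquad\|w\|_x^2=\frac{\Delta}{2L}\,w^T\mathcal I(x)w .$$
Thus $\|w\|_x$ is comparable to $|w|/h$. The linear map $\Phi_{x,r}=r^{-1}(\Delta/2L)^{1/2}\mathcal I(x)^{1/2}$ sends the $\|\cdot\|_x$-ball of radius $r$ to the unit ball. It turns the intensity $nf(x)$ into
$$\lambda_c\Big(\frac{r^2}\kappa\Big)^{d/2}\frac{f(x)}{\Lambda\sqrt{\det\mathcal I(x)}}.\tag{4.1}$$
The uniform law of large numbers gives, whp,
$$\sup_{x\in\mathcal X}\Big\|\frac1n\sum_j\frac{X_jX_j^T}{x^TX_j}-\mathcal I(x)\Big\|=o(1).\tag{4.2}$$

### 4.1 The upper bound

Independent thinning preserves nonnegative correlations, so we assume $n\theta=\Delta$. The first lemma collects results proved elsewhere.

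**Lemma 4.2.**

*(i) [15, Theorem 5.2] If a graph has independent edges with probabilities at most $D/n$, where $D\ge\log n$, then whp its adjacency matrix is within $O(\sqrt D)$ of its mean in spectral norm.*

*(ii) [16, Lemma 5.4] For $n\times d$ matrices $Z,X$, with $X$ of full rank,*
$$\min_{W^TW=I}\|ZW-X\|_F^2\le\frac{\|ZZ^T-XX^T\|_F^2}{2(\sqrt2-1)\,\sigma_d(X)^2}.$$

*(iii) [17, uniform consistency theorem] Take one graph from our model, with sparsity factor $\theta'\to0$ and $n\theta'\ge n^c$. Let $\hat X$ be the spectral embedding of its adjacency matrix divided by $\theta'$. For some orthogonal $W$, we have $\max_i|W\hat X_i-X_i|=O_P(L^C/\sqrt{n\theta'})$.*

Put $g_{ij}=X_j/(X_i^TX_j)$ and
$$\xi_i=\frac1\Delta\,\mathcal I(X_i)^{-1}\sum_{j\ne i}(A_{ij}-P_{ij})g_{ij}.$$
Define $\xi_i'$ in the same way from $\bar B$.

**Lemma 4.3.** *After a common orthogonal transformation, the following holds whp, uniformly in $i$. The two copies of $i$ are embedded at $X_i+\xi_i+o(h)$ and $X_i+\xi_i'+o(h)$, and both of their matrices equal $\mathcal I(X_i)+o(1)$.*

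*Proof.* Consider $G_1$. The graph $A^\circ$ follows our model with sparsity factor $\tau\theta$. By Lemma 4.2(i), the matrix $E=A^\circ/(\tau\theta)-XX^T$ satisfies $\|E\|=O(n/\sqrt{\tau\Delta})$. Since $\sigma_d(X)^2=\Theta(n)$ whp, Weyl's inequality gives $\|\hat X\hat X^T-XX^T\|\le2\|E\|$. This difference has rank at most $2d$. By Lemma 4.2(ii), after an orthogonal transformation depending only on $X$ and $A^\circ$,
$$\frac1n\sum_j|\hat X_j-X_j|=O\big((\tau\Delta)^{-1/2}\big)=o(h).\tag{4.3}$$

This transformation and the one in Lemma 4.2(iii) both bring $\hat X$ within $o(\sqrt n)$ of $X$ in Frobenius norm. They therefore differ by $o(1)$, and $\max_j|\hat X_j-X_j|=o(1)$ as well. Step 2 commutes with orthogonal transformations, so we may work in this frame. Uniformly, $\hat g_{ij}=g_{ij}+o(1)$ and $|\mathcal N_i|\ge n-2\tau n$. With (4.2), this gives $H_i=\mathcal I(X_i)+o(1)$.

The definition of $\tilde X_i$ yields
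$$\begin{aligned}H_i(\tilde X_i-X_i)={}&\mathcal I(X_i)\xi_i+\frac1\Delta\sum_{j\in\mathcal N_i}(A_{ij}-P_{ij})(\hat g_{ij}-g_{ij})\\&-\frac1\Delta\sum_{j\notin\mathcal N_i\cup\{i\}}(A_{ij}-P_{ij})g_{ij}+\frac1n\sum_{j\in\mathcal N_i}\hat g_{ij}(X_j-\hat X_j)^TX_i.\end{aligned}$$
The last term is $o(h)$ by (4.3).

For the other terms we use Bernstein's inequality. A sum of $n'$ independent centered Bernoulli variables of parameter at most $\theta$, with weights bounded by $w$, is $O(w(\sqrt{n'\theta L}+L))$ with probability $1-O(n^{-3})$. Hence $\max_i|\xi_i|=O(h)$. For the second term, condition on $X$, the marks and $A^\circ$. The unmarked entries remain independent and $w=o(1)$, so the term is $o(h)$. The third term is $o(h)$ because $n'\le2\tau n$. Thus $\tilde X_i=X_i+\xi_i+o(h)$ uniformly. The same argument applies to $G_2$, in its own frame.

Finally, $\mathbb E|\xi_i|^2=O(1/\Delta)=o(h^2)$, and likewise for $\xi'_i$. In these frames, both copies of each seed $i\le d$ therefore lie within $o_P(h)$ of $X_i$. Optimality of $Q$ gives $|(Q-I)X_i|=o_P(h)$ for $i\le d$. The matrix $[X_1|\cdots|X_d]$ is almost surely invertible, and its law does not depend on $n$. Hence $\|Q-I\|=o_P(h)$. ∎

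Write $U_i=\|\xi_i\|_{X_i}$, $U_i'=\|\xi_i'\|_{X_i}$ and $V_i=\|\xi_i-\xi_i'\|_{X_i}$.

**Lemma 4.4.** *Fix $k\ge1$ and $t>0$, and condition on $X$ satisfying (4.2). Uniformly over sets $S$ of $k$ vertices,*
$$\mathbb P\big(\min_{i\in S}U_i>t\big)\le n^{-kt^2+o(1)},\qquad \mathbb P\big(\min_{i\in S}V_i>t\big)\le n^{-kt^2/2+o(1)}.$$
*The first bound also holds for $U_i'$.*

*Proof.* Delete the terms with $j\in S$ from the sums defining $\xi_i$ and $\xi_i'$. This changes $U_i,U_i',V_i$ by $o(1)$ and makes different $i\in S$ independent.

For a unit vector $e$, the variable $e^T\Phi_{X_i,1}\xi_i$ is a sum of independent centered terms of size $O((\Delta L)^{-1/2})$. By (4.2), its variance is at most $(1+o(1))/(2L)$. Since $\Delta/L\to\infty$, Bernstein's inequality bounds its probability of exceeding $t-o(1)$ by $n^{-t^2+o(1)}$. A union bound over a $1/L$-net of the sphere costs a factor $n^{o(1)}$.

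For $V_i$ the variance bound doubles, because $\operatorname{Var}(A_{ij}-\bar B_{ij})\le2P_{ij}$. ∎

Choose $\eta>0$ so that
$$3\eta<r,\qquad(r+4\eta)^2<\kappa,\qquad(r-\eta)^2>1-\mu/d.$$
Let $\Gamma$ be the graph on $[n]$ that joins $i$ and $j$ when $\|X_i-X_j\|_x\le r+3\eta$ for $x=X_i$ or $x=X_j$.

**Lemma 4.5.** *Whp every component of $\Gamma$ has $O(L)$ vertices.*

*Proof.* The latent positions can be coupled to lie, whp, in a Poisson process of intensity $(n+n^{2/3})f$. It suffices to treat that process.

Cover $\mathcal X$ by $O(n)$ cubes of side $h$. Fix one cube and a point $x\in\mathcal X$ in it. If a component with at least $CL$ vertices meets the cube, so does a connected set of $\lceil CL\rceil$ vertices. Edges have length $O(h)$, so this set lies within $hL^2$ of $x$. In that neighborhood $\mathcal I=\mathcal I(x)+o(1)$.

Apply $\Phi_{x,r+4\eta}$. The edges now have length at most $1$, and the cube has bounded volume. By (4.1), the intensity is at most a fixed $\lambda<\lambda_c$. Fact (F1) and the Mecke formula bound the probability of such a set by $O(e^{-cCL})$. This is at most $n^{-2}$ for large $C$, and we sum over the cubes. ∎

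*Proof of Theorem 4.1(a).* Call $i$ *wild* if $\max(U_i,U_i')>\eta$, and *long* if $V_i>r-\eta$. Long vertices are wild, since $V_i\le U_i+U_i'$ and $3\eta<r$. Call $i$ and $j$ *near* if $|X_i-X_j|\le hL^2$. By Chernoff's bound, whp each vertex is near at most $L^{2d+1}$ others. Lemma 4.4 and first-moment bounds then give the following, whp.

- **(E1)** $U_i,U_i',V_i\le3/2$ for all $i$.
- **(E2)** No vertex is near $k_0=2\lceil2/\eta^2\rceil$ wild vertices.
- **(E3)** There are at most $n^{1-(r-\eta)^2+o(1)}$ near pairs of long vertices.

For (E2), note that among $k_0$ wild vertices at least half are wild in the same graph. Assume these events and the conclusions of Lemmas 4.3 and 4.5.

The two copies of $i$ are at $\delta$-distance $V_i+o(1)$. Call $i$ *split* if its copies lie in different fragments. A split vertex is therefore long. Also, a link between copies of $i$ and $j$ implies $|X_i-X_j|\le C_1h$ for a constant $C_1$. If $i\neq j$ and neither is wild, it implies $ij\in\Gamma$.

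*Fragments are small.* Form $\Gamma^+$ from $\Gamma$ by joining each wild vertex to all vertices within distance $C_1h$. Each fragment consists of copies of vertices from one component of $\Gamma^+$. A ball of radius $C_1h$ is covered by $C_2=O(1)$ cliques of $\Gamma$, so each wild vertex reaches at most $C_2$ components of $\Gamma$.

Suppose a component of $\Gamma^+$ contained $C_2k_0+1$ components of $\Gamma$. We could then choose that many, connected in a tree by $C_2k_0$ added edges. These edges have at least $k_0$ distinct wild endpoints, all within $O(hL)$ of each other. This contradicts (E2). Hence every fragment has $O(L)$ vertices and diameter $O(hL)$.

*Groups are small.* An unbalanced fragment contains a copy of a split vertex, and hence of a wild vertex. A connected collection of $2k_0$ unbalanced fragments would thus involve $k_0$ distinct wild vertices within $O(hL)$ of each other. By (E2), every group therefore has $O(L)$ vertices and diameter $O(hL)$.

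*Few vertices are separated by groups.* Suppose the copies of $i$ lie in different groups. By (E1) they are at $\delta$-distance at most $2$. If both of their fragments were unbalanced, Step 5 would have joined them. So one of the two fragments is balanced. It contains exactly one copy of $i$, and must therefore contain exactly one copy of some $j\ne i$. Then $i$ and $j$ are a near pair of long vertices. By (E3), there are at most $n^{1-(r-\eta)^2+o(1)}$ such $i$.

If $\mu=0$, this bound is less than one, and the proof is complete.

If $\mu>0$, the chosen points of the two groups containing the copies of $i$ are within $O(hL)$. The shifted grid separates them with probability $O(Ln^{-\mu/d})$. Conditionally on everything except the shift, the expected number of inconsistent vertices is at most
$$n^{1-(r-\eta)^2-\mu/d+o(1)}=o(1).$$
The latent positions of each cluster lie in a ball of radius $O(n^{(\mu-1)/d})$. By Chernoff's bound and a covering argument, whp every such ball contains $O(n^\mu)$ latent positions. ∎

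### 4.2 The lower bound

Now let all $\rho_{ij}=0$ and $n\theta\le\Delta$. We have
$$\frac{n\theta}{1-\theta p_+}\le(1+o(1))\Delta.\tag{4.4}$$
Indeed, $\theta\to0$ when $d\ge3$, and $n=o(\Delta)$ when $d=2$.

Fix $r>0$ and $\eta\in(0,1/2)$. Choose an interior point $x_0$ with $f(x_0)/\sqrt{\det\mathcal I(x_0)}\ge(1-\eta)\Lambda$. Let $R\subset\mathcal X$ be a fixed parallelepiped around $x_0$ whose image under $\mathcal I(x_0)^{1/2}$ is a cube. Take it small enough that
$$\int_Rf\le\eta^2,\qquad f\ge(1-\eta)f(x_0)\ \text{ on }R,\qquad\mathcal I\preceq(1+\eta)\mathcal I(x_0)\ \text{ on }R.$$
Let $J$ be the set of unseeded $i$ with $X_i\in R$. Define the scores
$$\zeta_{ik}=\frac{\theta(A_{ik}-P_{ik})}{P_{ik}(1-P_{ik})}X_k,$$
and define $\zeta'_{ik}$ likewise from $\bar B$. The scores are uniformly bounded and conditionally centered. By (4.4), $\mathbb E(|\zeta_{ik}|^2\mid X)=O(\Delta/n)$.

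Call $i\in J$ *typical* if both $|\sum_{k\notin J}\zeta_{ik}|$ and $|\sum_{k\notin J}\zeta'_{ik}|$ are at most $\eta L/h$. Let $\Gamma_0$ be the graph on the typical vertices that joins $i$ and $j$ when $\|X_i-X_j\|_{x_0}\le r$. A division *cuts* $ij$ if it puts the vertices $i$ and $j$ of $G_1$ in different clusters.

**Lemma 4.6.** *There is a constant $C$, independent of $\eta$, such that for every procedure and every $N\ge1$,*
$$\mathbb P(\text{the output is consistent and cuts at least }N\text{ edges of }\Gamma_0)\le o(1)+\frac{n^{r^2+C\eta}}N.$$
*The $o(1)$ term does not depend on the procedure.*

*Proof.* By conditioning on its random choices, we may assume the procedure is deterministic. Let $\mathcal E$ be the event that, for all $i\in J$ and in both graphs,
$$\Big|\sum_{k\in J\setminus\{i\}}\zeta_{ik}\Big|\le\frac{C\eta L}h,\qquad \sum_{k\ne i}\zeta_{ik}\zeta_{ik}^T\preceq(1+2\eta)\Delta\,\mathcal I(x_0).$$

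This event holds whp. For the first inequality, $|J|\le2\eta^2n$ whp, so the sum has variance $O(\eta^2L/h^2)$ and Bernstein's inequality applies. For the second, (4.2) and (4.4) bound the conditional mean by $(1+o(1))\Delta\mathcal I(X_i)$. The fluctuations are uniformly $O(\sqrt{\Delta L})=o(\Delta)$.

Write $\omega=(X,\pi,A,B)$, and let $p(\omega)$ be its density with respect to Lebesgue and counting measure. Put $t=1/2-1/L$. For unseeded $i<j$, let the map $T_{ij}$ leave $A$ and $B$ unchanged and make the replacements
$$\pi\mapsto\pi\circ(i\,j),\qquad X_i\mapsto(1-t)X_i+tX_j,\qquad X_j\mapsto tX_i+(1-t)X_j.$$
This map is injective, with Jacobian $(2/L)^d$.

Suppose $\omega\in\mathcal E$ and $ij\in\Gamma_0$. We compare $p(T_{ij}\omega)$ with $p(\omega)$. The new positions lie in $R$, so the ratio of prior densities is bounded below by a positive constant. The entries $A_{ij}$ and $B_{\pi(i)\pi(j)}$ contribute a factor $1+O(h)$.

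The remaining changes affect four rows. For rows $i,j$ of $A$, the latent position generating the row moves by $w=\pm t(X_j-X_i)$. For rows $\pi(i),\pi(j)$ of $B$, it moves by $w=\pm(1-t)(X_j-X_i)$. In each case $|w|\le Ch$ and $\|w\|_{x_0}\le(1/2+1/L)r$.

Moving the position of row $i$ by $w$ multiplies the probability of its entry $k$ by exactly $1+w^T\zeta_{ik}$. By typicality and the definition of $\mathcal E$,
$$\begin{aligned}\sum_{k\ne i,j}\log(1+w^T\zeta_{ik})&\ge w^T\sum_{k\ne i,j}\zeta_{ik}-\big(\tfrac12+O(h)\big)\sum_{k\neq i}(w^T\zeta_{ik})^2\\&\ge-C\eta L-(1+3\eta)L\|w\|_{x_0}^2 .\end{aligned}$$
The other three rows satisfy the same bound. Adding the four bounds and absorbing the Jacobian, we obtain for large $n$
$$(2/L)^d\,p(T_{ij}\omega)\ge n^{-r^2-C\eta}p(\omega).\tag{4.5}$$

Let $\mathcal S$ be the intersection of $\mathcal E$ with the event in the lemma. Let $\mathcal S_{ij}\subset\mathcal S$ be the event that $ij$ is a cut edge of $\Gamma_0$. For $\omega\in\mathcal S_{ij}$, the procedure returns the same division on $T_{ij}\omega$, because the observed data are unchanged. Under the new permutation, exactly the vertices $i$ and $j$ are separated from their matches. Hence the sets $T_{ij}\mathcal S_{ij}$ are pairwise disjoint. By (4.5) and a change of variables,
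$$1\ge\sum_{i<j}\mathbb P(T_{ij}\mathcal S_{ij})\ge n^{-r^2-C\eta}\sum_{i<j}\mathbb P(\mathcal S_{ij})\ge n^{-r^2-C\eta}N\,\mathbb P(\mathcal S).\qquad∎$$

It remains to show that every division of small width cuts many edges.

**Lemma 4.7.** *Consider the Gilbert graph of fixed intensity $\lambda>0$ in a cube of side $\Theta(n^{1/d})$. There is $c>0$ such that the following hold whp.*

*(i) Every partition of the vertices into parts of size at most $cL$ cuts at least $\sqrt n$ edges.*

*(ii) If $\lambda>\lambda_c$ and $1\le m\le cn$, every partition into parts of size at most $m$ cuts at least $c\,n\,m^{-1/d}L^{-2d}$ edges.*

*Proof.* (i) Tile the cube by cells of side $1/(2\sqrt d)$. Points in cells sharing a face are adjacent. Choose $\Theta(n/L)$ disjoint rows of $\lfloor cL\rfloor+1$ consecutive cells. For small $c$, each row has all its cells occupied with probability at least $n^{-1/4}$, independently of the others. Whp at least $\sqrt n$ rows are fully occupied. Each contains a path on more than $cL$ vertices, and hence a cut edge.

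(ii) Tile the cube by boxes $Q_z$ of side $\ell=L^2$. Let $Q_z^+$ be the concentric box of side $3\ell$. Discard a boundary layer so that every $Q_z^+$ lies in the cube. The remaining boxes are indexed by $z\in[q]^d$, with $q^d=\Theta(n/\ell^d)$.

Apply (F2) with $\epsilon=3^{-d}/4$ and take a union bound. Whp the graph in each $Q_z$ has a component $\mathcal K_z$ with at least $\vartheta\ell^d/2$ vertices. Also, the graph in each $Q_z^+$ has exactly one component $\mathcal K_z^+$ with more than $\vartheta\ell^d/4$ vertices. So $\mathcal K_z^+$ contains $\mathcal K_z$, as well as $\mathcal K_{z'}$ for every neighbor $z'$ of $z$.

Given a partition, let $D$ be the set of $z$ for which $\mathcal K_z^+$ meets two parts. Each such $\mathcal K_z^+$ contains a cut edge, and an edge lies in at most $3^d$ enlarged boxes. There are therefore at least $3^{-d}|D|$ cut edges.

For neighbors $z,z'\notin D$, the components $\mathcal K_z^+$ and $\mathcal K_{z'}^+$ overlap and so lie in the same part. Thus, for small $c$, each connected component $S$ of $[q]^d\setminus D$ satisfies
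$$|S|\le\frac{2m}{\vartheta\ell^d}\le\min(m,\,q^d/2).$$
Every boundary edge of $S$ ends in $D$. By (F3),
$$2d|D|\ge c_d\sum_S|S|^{1-1/d}\ge c_d\,m^{-1/d}(q^d-|D|).$$
Hence $|D|=\Omega(m^{-1/d}q^d)$, as required. ∎

*Proof of Theorem 4.1(b).* Given $X$ and $\pi$, the events that the vertices of $J$ are typical depend on disjoint sets of entries, so they are independent. By Chebyshev's inequality each has probability $1-O(1/(\eta^2L))$, uniformly in $X$.

Discard typical vertices at random so that each $i\in J$ is retained with conditional probability exactly $(1-\eta)^2f(x_0)/f(X_i)$. This is possible for large $n$, because that number is at most $1-\eta$. The retained positions are independent and uniform in $R$. Their number is binomial with mean $(n-s)(1-\eta)^2f(x_0)\operatorname{vol}(R)$. Since $s=o(n)$, they can be coupled to contain, whp, a Poisson process on $R$ of intensity $(1-\eta)^3nf(x_0)$.

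Apply $\Phi_{x_0,r}$. By (4.1), whp $\Gamma_0$ contains a Gilbert graph in a cube of side $\Theta(n^{1/d})$, with fixed intensity
$$\lambda\ge(1-\eta)^4\lambda_c\,(r^2/\kappa)^{d/2}.$$

For the first assertion, take $r=1/2$ and $\eta$ with $C\eta<1/4$, where $C$ is the constant of Lemma 4.6. By Lemma 4.7(i), whp every division of width at most $cL$ cuts at least $\sqrt n$ edges of $\Gamma_0$. Lemma 4.6 bounds the success probability by $o(1)+n^{-1/4+C\eta}=o(1)$.

For the second assertion, choose $r$ with $\kappa<r^2<1-\mu/d$. Then choose $\eta$ so small that $\lambda>\lambda_c$ and $r^2+C\eta<1-\mu/d$. By Lemma 4.7(ii), whp every division of width at most $cn^\mu$ cuts at least $n^{1-\mu/d-o(1)}$ edges of $\Gamma_0$. Lemma 4.6 again bounds the success probability by $o(1)$. ∎

**Remark 4.8.** Exact matching is a consistent division of width one. For conditionally independent graphs, part (b) therefore rules it out at $n\theta=\gamma n^{2/d}\log n$ for every fixed $\gamma$. For $d\ge3$ and $\gamma>\gamma_0$, we can nevertheless confine all of the ambiguity to clusters of logarithmic size.

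**Remark 4.9.** The thresholds in (b) do not persist at a fixed positive correlation. Suppose $d\ge3$, all $\rho_{ij}=\rho\in(0,1)$, and $n\theta=\gamma n^{2/d}\log n$. The variance bound for $V_i$ in Lemma 4.4 then gains a factor $1-\rho$. The proof of (a) goes through whenever $(1-\rho)(1-\mu/d)<r^2<\gamma/\gamma_0$. Part (b) is thus a limit on guarantees that hold regardless of correlation, as the clustering guarantee of [1] does.

## 5 Discussion

For latent positions with a continuous density, the divide step of [1] can be carried out without blocks, and percolation in the Fisher metric determines how far it can go. For $d\ge3$ and guarantees uniform in the correlation, the optimal width falls from linear to logarithmic as the edge density increases by a factor of just over $d/(d-1)$. Between these extremes, every polynomial exponent occurs.

The results are asymptotic, assume fixed $d$, and concern only the divide step. They do not address the accuracy of matching within clusters, which needs further information such as edge correlation. We have not determined the precise order of the width at the two critical values of $\gamma$. Another natural problem is to interpolate between this model and that of [1], by drawing $n^\alpha$ block centers from $f$. The lower bound would then need a new argument, since a vertex's latent position could no longer be moved continuously.
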